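\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\opt{\mathsf{opt}}
\def\SMK{\mathsf{SMK}}
\def\GDL{\mathsf{GDL}}
\def\Build{\mathsf{Build}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Deterministic $2.171$-Approximation for Non-monotone Submodular Maximization under a Knapsack Constraint\\ with Linear Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a non-negative, non-monotone submodular function on $n$ elements under a knapsack constraint ($\SMK$). For every constant $\eps>0$ we give a deterministic algorithm that makes $O(n)$ value queries and has approximation factor $625/288+\eps$, where $625/288<2.171$. With linearly many queries, Pham obtained the factor $5+\eps$, and the best published factor, deterministic or randomized, is $4+\eps$. Our algorithm secures a $0.4608-\eps$ fraction of the optimum, whereas no algorithm with polynomially many queries can secure $0.4705$. It runs gradient ascent around an explicit combination of double greedy and continuous greedy. Two subroutines keep the query count linear: one finds the scale of the budget left over by the expensive optimal elements, and the other bounds the negative values of a submodular function.
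\end{abstract}

\section{Introduction}
An instance of Submodular Maximization under a Knapsack constraint ($\SMK$) has a ground set $V$ of $n$ elements with positive costs, a budget $B$, and a non-negative submodular function $f$ that need not be monotone. One seeks a set of cost at most $B$ with the largest value. Budgeted cut problems, data summarization and revenue maximization all have this form~\cite{Han,DLA}.

Evaluating $f$ is usually the expensive operation, so it is natural to ask what can be done with a constant number of queries per element, and without random bits. Pham \emph{et al.}~\cite{DLA} obtained the factor $6+\eps$ in this setting. Pham~\cite{EDL} lowered it to $5+\eps$, and Liu and Zhang~\cite{LZ} to $4+\eps$. Randomized algorithms with polynomially many queries do much better. They reach $1+2/\sqrt3+\eps\approx2.155$~\cite{AD}, and they cannot reach $2.125$~\cite{AL} (see Table~\ref{tab}). This leaves the following question: \textit{how close to this limit can a deterministic algorithm with linear query complexity come?}

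\paragraph{Our contributions.} We present a deterministic algorithm, $\GDL$, with factor $625/288+\eps$ and $O(n)$ queries for each fixed $\eps$ (Theorem~\ref{thm}). The fraction $288/625=0.4608$ is less than $0.01$ below the oracle upper bound for randomized algorithms with polynomially many queries. It also improves the deterministic guarantee of~\cite{Chen}, which uses polynomially many queries.

Our starting point is the continuous method of Aggarwal and Lu~\cite{AL} and Aggarwal and Du~\cite{AD}. Three obstacles separate it from our setting.
\begin{itemize}
\item It evaluates the multilinear extension by sampling. We prove a comparison inequality for distributions of constant support that are refined as the algorithm runs (Lemma~\ref{lem:main}).
\item It enumerates the expensive optimal elements. Without enumeration, even the order of magnitude of the remaining budget is unknown. We narrow it to constantly many candidates (Lemmas~\ref{lem:cover} and~\ref{lem:frames}).
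\item The comparison needs a modular lower bound on a submodular function. We compute one whose error does not grow with $n$, using $O(n)$ queries (Lemma~\ref{lem:peel}).
\end{itemize}
The result has two limitations. It falls slightly short of the randomized polynomial-query factor of~\cite{AD}. Also, the constant in $O(n)$ is triply exponential in $\mathrm{poly}(1/\eps)$, so the algorithm is not a practical replacement for those of~\cite{EDL,LZ}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
\textbf{Reference}&\textbf{Factor}&\textbf{Queries}&\textbf{Type}\\
\hline
Chen \emph{et al.}~\cite{Chen}&$e+\eps$&polynomial for fixed $\eps$&deterministic\\
Aggarwal and Du~\cite{AD}&$2.1547\ldots+\eps$&polynomial for fixed $\eps$&randomized\\
\hline
Pham \emph{et al.}~\cite{DLA}&$4+\eps$&$O(n\log(1/\eps)/\eps)$&randomized\\
$\mathsf{DLA}$~\cite{DLA}&$6+\eps$&$O(n\log(1/\eps)/\eps)$&deterministic\\
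$\mathsf{EDL}$~\cite{EDL}&$5+\eps$&$O(n\log(1/\eps)/\eps)$&deterministic\\
Liu and Zhang~\cite{LZ}&$4+\eps$&$O(n\log^2(1/\eps)/\eps^2)$&deterministic\\
$\GDL$ (this paper)&$2.1701\ldots+\eps$&$O(n)$ for fixed $\eps$&deterministic\\
\hline
\end{tabular}
\caption{Approximation algorithms for non-monotone $\SMK$.}
\label{tab}
\end{table}

\paragraph{Paper Organization.} Section~\ref{sec:rel} discusses earlier work and the ideas we take from it. Section~\ref{sec:pre} fixes notation and recalls standard facts. Section~\ref{sec:alg} describes and analyzes the algorithm, and Section~\ref{sec:con} lists open questions.

\section{Related Works}\label{sec:rel}
\paragraph{Monotone objectives.} Sviridenko~\cite{Svi} attained the factor $e/(e-1)$, which is the best possible with polynomially many queries~\cite{NW}. Ene and Nguyen~\cite{EN} came within $\eps$ of it with a nearly linear number of queries. Li \emph{et al.}~\cite{Li} obtained $2+\eps$ with a linear number.

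\paragraph{Non-monotone objectives.} Among randomized algorithms, Buchbinder and Feldman~\cite{BF1} secured a $0.401$ fraction of the optimum. This was raised to $4/9-\eps$ in~\cite{AL} and to $2\sqrt3-3-\eps$ in~\cite{AD}. Already under a cardinality constraint, the oracle upper bounds $8/17$~\cite{FK} and $0.47043\ldots$~\cite{AL} apply. The recent preprint~\cite{Thr} addresses the exact threshold of the continuous problem over down-closed convex sets; we make no use of it. Among deterministic algorithms with polynomially many queries, Sun \emph{et al.}~\cite{Sun} obtained the factor $4$ and Chen \emph{et al.}~\cite{Chen} obtained $e+\eps$. The fast deterministic algorithms of~\cite{Han,DLA,EDL,LZ} are built on threshold greedy.

\paragraph{Ideas taken from earlier work.} The rule $p\mapsto p/(b+p)$, its analysis along the two chains of double greedy~\cite{BFNS}, and its combination with gradient ascent are due to Aggarwal and Lu~\cite{AL}. Aggarwal and Du~\cite{AD} apply this rule only to coordinates above $1-b$. They move the other coordinates along the path of measured continuous greedy~\cite{FNS}, and they weight marginals at the chain points by functions of time. We follow that plan. Their inequality concerns continuous DR-submodular functions and does not cover our correlated distributions, so we prove our own, with different weights.

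Unions of independently sampled blocks, and the greedy splitting of a direction into blocks, come from Buchbinder and Feldman~\cite{BF2}. Guessing the marginal of an optimal element and taking the cheapest element that attains it is used in~\cite{EN}. Disjoint greedy sets appear in~\cite{Han,DLA,Sun,LZ}. Lemma~\ref{lem:cover} combines the querying of groups of elements~\cite{Kuh} with a binary search of increasing precision~\cite{ESZ}. The basic step of Lemma~\ref{lem:peel} is subgradient descent on the Lov\'asz extension~\cite{HK}, and the lemma is related to sparse submodular minimization~\cite{GJS}.

\section{Preliminaries}\label{sec:pre}
We write $f(X|Y)=f(X\cup Y)-f(Y)$ and identify an element with its singleton. The function $f$ is submodular if $f(e|X)\ge f(e|Y)$ whenever $X\subseteq Y$ and $e\notin Y$. For a vector $w$ we put $w(X)=\sum_{e\in X}w_e$.

\begin{definition}[$\SMK$]
The input is a submodular $f:2^V\to\mathbb R_+$, costs $c(e)>0$ and a budget $B$. A set $S$ is \emph{feasible} if $c(S)\le B$, and $\opt$ is the largest value of a feasible set. An algorithm has \emph{factor} $\alpha$ if it returns a feasible $S$ with $\opt\le\alpha f(S)$.
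\end{definition}

As in~\cite{EDL}, we have $f(\emptyset)=0$, every singleton is feasible, and an oracle returns $f(S)$ for any $S\subseteq V$. The deterministic algorithm $\mathsf{LA}$ has factor $19$ and makes $O(n)$ queries~\cite[Theorem~1]{DLA}. If its solution has value zero, it is optimal. Otherwise we use that value to scale $f$ so that
\[1/19\le\opt\le1 .\]
We assume that $n\ge2$ and that $\ell=1/\eps$ is an integer, $\ell\ge4$. Constants in $O(\cdot)$ are absolute, while those in $O_\eps(\cdot)$ are computable functions of $\eps$.

A \emph{block set} is a random set given by a list of sets (\emph{blocks}) with probabilities. Each block is activated independently, and the union of the active blocks is taken. With $O_\eps(1)$ blocks, expectations of $f$ can be computed exactly with $O_\eps(1)$ queries. All random sets in our algorithm are handled by such enumeration, and nothing is sampled.

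\begin{lemma}[Standard facts]\label{lem:std}
Let $F$ be submodular.
\begin{itemize}
\item[(a)] \textup{\cite{Lov}} If $X$ is a random set and $x_e=\Pr[e\in X]$, then $\E F(X)\ge\int_0^1F(\{e:x_e>\theta\})\,d\theta$. In particular, let $F\ge0$. If all $x_e\le q$, then $\E F(X)\ge(1-q)F(\emptyset)$. If $X\subseteq U$ and $x_e\ge q$ on $U$, then $\E F(X)\ge qF(U)$.
\item[(b)] Splitting a block into disjoint blocks, each with the original probability, does not decrease the expectation of $F$.
\item[(c)] \textup{\cite{Zin}} Let $\mathcal P$ be closed and convex, $w>0$ and $\|x\|^2=\sum_ew_ex_e^2$. Let $p^{i+1}$ be the projection of $(p^i_e+\eta r^i_e/w_e)_e$ onto $\mathcal P$ in this norm. For arbitrary vectors $r^i$ and every $o\in\mathcal P$,
\[\sum_i\ip{r^i,o-p^i}\le\frac{\|o-p^1\|^2}{2\eta}+\frac\eta2\sum_i\sum_e\frac{(r^i_e)^2}{w_e}.\]
\end{itemize}
\end{lemma}
For (b), condition on the union $Y$ of the other active blocks. Splitting a block of probability $x$ into $U_1,U_2$ gains $x(1-x)[F(U_1|Y)-F(U_1|Y\cup U_2)]\ge0$.

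\section{The Proposed Algorithm: $\GDL$}\label{sec:alg}
This section presents the \textbf{G}radient-guided \textbf{D}eterministic algorithm with \textbf{L}inear query complexity. Throughout,
\[b=\frac89,\qquad d=\frac1{4b}=\frac9{32},\qquad \Gamma=1+b+d=\frac{625}{288}.\]
The integer $K=\mathrm{poly}(1/\eps)$ is fixed in Lemma~\ref{lem:frames}. The other constants are
\begin{gather*}
k=K/\eps,\qquad K_1=40k,\qquad M=K_1/\eps,\qquad\delta=1/M,\\
J=7(M+k)^2M,\qquad\Delta=1/J,\qquad J^*=2J(2M+1)^J,\qquad\Lambda=J^*M .
\end{gather*}
We also use the following functions of $t\in[0,1]$, in which $x=\max\{0,(7t-1)/6\}$ and $\xi=77/3744$. Primes denote right derivatives.
\begin{gather*}
N=\frac{36x+7x^2+2x^3}{45},\qquad\chi=\min\{1,7t\},\qquad\mu_1=b(1-N),\qquad\mu_2=\frac{263}{225}N,\\
\mu=\mu_1+\mu_2=\frac89+\frac7{25}N,\qquad\nu=\frac{133}{100}N+\xi\chi-\frac{3t}{25}\mu,\\
G(t)=\int_0^t\mu\;-N(t),\qquad\zeta(t)=\int_0^t\bigl[d(\chi-N-\mu_2)-\xi\chi\bigr].
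\end{gather*}

\subsection{Algorithm description}
\textbf{Step 1: Bounding the marginals.} The algorithm first computes a list of \emph{frames} by Lemma~\ref{lem:frames}. A frame consists of a unit in which the costs and $B$ are measured, a feasible set $A$, an integer $B_0\in[0,K]$, and weights $w_e\in[1/n,1]$ with $f(e|A)\le w_e$ for $e\notin A$. An element outside $A$ is \emph{light} if $w_e\le\eps$ and \emph{heavy} otherwise. A frame must also satisfy
\begin{equation}\label{eq:frame}
c(X)\le w(X)\le c(X)+K\qquad\text{for every set $X$ of light elements.}
\end{equation}
For each frame the algorithm tries certain sets $I$ of at most $k$ heavy elements. It then works with $F(X)=f(A\cup I\cup X)$ on the ground set $V\setminus(A\cup I)$, and with the polytope $\mathcal P$ of vectors $p$ on the light elements such that $0\le p\le1$ and $\sum_ec(e)p_e\le B_0$.

\medskip\noindent
\textbf{Step 2: The procedure $\Build$.} This procedure turns $p\in\mathcal P$ into a block set and a vector $r$. Some of its choices are read from an \emph{advice} string, which has $O_\eps(1)$ possible values.

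Let $L=\{e:p_e\ge1/9\}$ and $B_1=B_0+1-\sum_{e\in L}c(e)p_e\ge1$. For $e\in L$, round $p_e$ down to a multiple $\hat p_e$ of $1/(9\Lambda M)$ and put
\[z_e=\frac{\hat p_e}{b+\hat p_e}\le p_e,\qquad q_e=4\hat p_e(1-\hat p_e).\]
The procedure maintains a set $L'\subseteq L$ and a partition of $L'$ into \emph{atoms}. Initially $L'=L$ and the atoms are the level sets of $\hat p$. Atoms are only shrunk or split, so $\hat p$, $z$ and $q$ are constant on each. They define two random sets:
\begin{itemize}
\item $Z$ contains each atom independently with probability $z$;
\item $P$ is the union of $Z$ and all atoms with $q>\theta$, for an independent uniform $\theta\in[0,1]$.
\end{itemize}
It also builds block sets $\emptyset=S_0\subseteq\dots\subseteq S_J$, disjoint from $L$ and independent of $Z$ and $P$. We write $g_j(Y)=\E F(S_j\cup Y)$, where the expectation includes any randomness in $Y$. \emph{Stage} $j\in\{0,\dots,J-1\}$ has time $t=j\Delta$ and consists of five operations.

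\begin{enumerate}
\item[(a)] \emph{Prune.} Scan $L'$ once, deleting $e$ if $g_j(e|L'\setminus e)<-\Lambda w_e$.

\item[(b)] \emph{Refine.} Start with $X=\emptyset$ and $Y=L'$, and take the old atoms in nondecreasing order of $q$. While the current old atom has unassigned elements, cut a new atom $\sigma$ from it as follows. For each of its unassigned elements let $\alpha_e=g_j(e|X)$ and $\beta_e=g_j(e|Y\setminus e)$. Starting from $\sigma=\emptyset$, scan these elements and add $e$ to $\sigma$ if
\begin{equation}\label{eq:test}
g_j(e|X\cup\sigma)\ge\alpha_e-\delta w_e\quad\text{and}\quad g_j(e|Y\setminus(\sigma\cup e))\le\beta_e+\delta w_e .
\end{equation}
Record $r^{\rm d}_{j,e}=(1-z_e)\alpha_e+z_e\beta_e$ for $e\in\sigma$. Then update the random pair $(X,Y)$ with a new coin: with probability $z$ add $\sigma$ to $X$, and otherwise remove it from $Y$. At the end, $X=Y=Z$ for the new partition.

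\item[(c)] \emph{Bound the negative values.} Apply Lemma~\ref{lem:peel} to $h_j=g_j(\cdot|L)$ on the elements outside $L$, obtaining a vector $y_j$. \emph{Mark} the heavy elements in its support.

\item[(d)] \emph{Add light blocks.} For $U$ disjoint from $L$ let
\[\phi_j(U)=b(1-N)\,g_j(U)+\Gamma N\,g_j(Z\cup U)+d(\chi-N)\,g_j(P\cup U).\]
Start with empty sets $D_1,\dots,D_M$, and let $D$ denote their union. For the prices $\lambda=3(K+1),\,3(K+1)-\delta,\dots,0$, scan the light elements $e\notin L\cup D$. If $a_e=\max_i\phi_j(e|D_i)$ exceeds $\lambda c(e)$, add $e$ to a maximizing $D_i$, unless this would make $c(D)>9B_1$; in that case end all scanning. With the final price $\lambda$, record $r^{\rm g}_{j,e}=a_e-\lambda c(e)$ for $e\in D$ and $r^{\rm g}_{j,e}=-\lambda c(e)$ for $e\in L$. Each $D_i$ becomes a block of probability $\Delta/9$.

\item[(e)] \emph{Add heavy blocks.} For $i=1,\dots,k$, read from the advice a multiple $\vartheta_i\in[0,3]$ of $\delta$. If $\vartheta_i>0$, take the cheapest heavy $e$ with $\phi_j(e|\emptyset)\ge\vartheta_i$ that is not yet a block, if there is one. Mark it, and make it a block of probability $\Delta$ and \emph{type} $i$.
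\end{enumerate}
The set $S_{j+1}$ is $S_j$ with the blocks from (d) and (e) added. After stage $J-1$, the advice either ends the procedure or \emph{rewinds} it to some stage $j$. A rewind forgets the blocks created in stages $j,\dots,J-1$, keeps $L'$ and the current atoms, and resumes at stage $j$. We allow only advice that leads to at most $J^*$ stage executions. The output is the block set $S_J\cup Z$ and the vector
\begin{equation}\label{eq:r}
r=\Delta\sum_{j<J}\Bigl[N'\,r^{\rm d}_j+r^{\rm g}_j+\bigl(\nu+\zeta/9\bigr)y_j\Bigr]_{t=j\Delta},
\end{equation}
formed from the last execution of each stage. Unspecified entries are zero. The vector $r$, and every inner product below, is restricted to the light elements.

\medskip\noindent
\textbf{Step 3: Gradient ascent and rounding.} The vector $r$ is used to update $p$. To round a block set, group its light elements by the blocks that contain them, and cut each group greedily into pieces of weight at most $2\eps$. These pieces and the heavy blocks are its \emph{cells}, and we try all unions of cells. Algorithm~\ref{alg} gives the details; the constant $K_2$ comes from Lemma~\ref{lem:size}.

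\begin{algorithm}[h]
\KwIn{An instance $(f,V,c,B)$ and $\eps$.}
Scale $f$ using $\mathsf{LA}$; compute the frames of Lemma~\ref{lem:frames}; $S\gets\emptyset$\;
\ForEach{frame}{
 $\mathcal I\gets\{\emptyset\}$\;
 \ForEach{$I\in\mathcal I$ not yet processed}{
  \ForEach{sequence of $\lceil KK_2/\eps^2\rceil$ advice strings}{
   $p\gets0$\;
   \ForEach{advice string of the sequence, in order}{
    Run $\Build$ on $p$, obtaining a block set and a vector $r$\;
    For each union $U$ of its cells, replace $S$ by $A\cup I\cup U$ if that set is feasible and better\;
    If $|I|<k$, add $I\cup e$ to $\mathcal I$ for each element $e$ marked in this call\;
    Update $p$ with $r$ as in Lemma~\ref{lem:std}(c), with $\eta=\eps/K_2$\;
   }}}}
\Return $S$\;
\caption{$\GDL$}\label{alg}
\end{algorithm}

\subsection{Theoretical analysis}
We first construct the frames and the subroutine of operation (c). We then analyze one call of $\Build$, and finally the whole algorithm.

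\begin{lemma}\label{lem:weights}
Let $0<\rho\le B$ and $\tilde c=3c/\rho$. With $O(\ell n)$ queries one can find disjoint sets $A_1,\dots,A_\ell$ with $\tilde c(A_i)\le1$, and weights $w_e\in[1/n,1]$, such that $f(e|A_i)\le w_e$ for $e\notin A_i$ and
\[\sum_{e\in X}\min\{1,\tilde c(e)\}\le w(X)\le\ell+1+\sum_{e\in X}\min\{1,\tilde c(e)\}\qquad(X\subseteq V).\]
\end{lemma}
\begin{proof}
Start with empty sets and scan $V$ once. For each $e$ compute $a_e=\max_if(e|A_i)\le1$, and add $e$ to a maximizing set if $a_e>\tilde c(e)$. The invariant $\tilde c(A_i)\le f(A_i)\le1$ is preserved, because an enlarged set has $\tilde c$-cost at most $2$ and is therefore feasible. Put $w_e=\max\{a_e,\min\{1,\tilde c(e)\},1/n\}$. The values $a_e$ of the added elements sum to $\sum_if(A_i)\le\ell$, which gives the upper bound.
\end{proof}

The right value of $\rho$ depends on the cost of the cheap part of an optimal solution. The next lemma treats all values of that cost at once.

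\begin{lemma}\label{lem:cover}
Given $V'\subseteq V$, with $O_\eps(n)$ queries one can list $O_\eps(1)$ subsets of $V'$ with the following property. For every $R\in(0,B]$, some listed set $C$ has $c(C)=O(R/\eps^3)$, and either $c(C)>R$, or $f(T|C)\le8\eps$ for all $T\subseteq V'$ with $c(T)\le R$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:weights} with $\rho=B$. We prove the statement with $4\eps$ for each of the ground sets $W=V'\setminus A_1$ and $W=V'\cap A_1$. By submodularity, the unions of one set from each list then work for $V'$. Let $A=A_1$ in the first case and $A=A_2$ in the second, so that $A\cap W=\emptyset$. For $X\subseteq W$ put
\[\psi(X)=f(X)-f(X\cup A)+w(X).\]
Since $f(e|X\cup A)\le\min\{w_e,f(e|X)\}$, we have $\psi(e|X)\ge\max\{0,f(e|X)\}$. So $\psi$ is monotone and its increments dominate those of $f$. Moreover $\psi(X|\emptyset)\le\ell+6$ for feasible $X$.

Fix a feasible $C\subseteq W$. Call $R$ \emph{safe} if $f(T|C)\le4\eps$ for all feasible $T\subseteq W$ with $c(T)\le R$. Call $D\subseteq W$ a \emph{witness} if $\psi(D|C)\ge\eps^2$. If $W$ is not a witness, every $R$ is safe. Otherwise we find a safe number $R_-$ and a witness of cost at most $R_+\le1728R_-$, as follows.

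Scan $W$ in order of cost to find the least $c_0$ such that the elements of cost at most $c_0$ form a witness. We can start with $R_-=c_0/2$ and $R_+=nc_0$. While $\kappa=R_+/R_->1728$, perform the following test, with $R=\kappa^{1/3}R_-$ and $m=\lceil\kappa^{1/3}\rceil$. Divide the elements of $W\setminus C$ with cost in $(c_0/n,R]$ into $n/m+O(\log n)$ bundles, each having at most $m$ elements whose costs differ by a factor of at most two. Build disjoint sets $U_1,\dots,U_\ell$ in turn. For $U_i$, scan the unused bundles $Q$ and add $Q$ if
\[\psi(Q|C\cup U_i)\ge\eps^2c(Q)/(2mR).\]
If some $U_i$ becomes a witness, stop at once. Its cost before the last bundle was below $2mR$, so we may set $R_+=3mR$.

Otherwise we claim that $R$ is safe, and we set $R_-=R$. Let $T$ be feasible with $c(T)\le R$. Form $T'$ by removing from $T$ the set $C$, all the $U_i$, and the elements of cost at most $c_0/n$. None of the last $\ell+1$ sets is a witness, so $f(T|C)\le f(T'|C)+(\ell+1)\eps^2$. The bundle of each $e\in T'$ was rejected for every $U_i$. Monotonicity of $\psi$ and submodularity of $f$ then give $f(e|C\cup U_i)\le\eps^2c(e)/R$. Hence $f(C\cup U_i\cup T')\le f(C)+2\eps^2$ for all $i$. By Lemma~\ref{lem:std}(a), some $i$ has
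\[f(C\cup U_i\cup T')\ge(1-\eps)f(C\cup T')\ge f(C\cup T')-2\eps.\]
Thus $f(T|C)\le3\eps+3\eps^2\le4\eps$, as claimed.

Each test replaces $\kappa$ by at most $6\kappa^{2/3}\le\kappa/2$ and makes $O(\ell(n\kappa^{-1/3}+\log n))$ queries. Initially $\kappa=2n$, so all the tests together make $O(\ell n)$ queries.

Now start from $C=\emptyset$ and repeatedly add the witness found, until $C$ is infeasible or $W$ is not a witness. List all the sets $C$ obtained. There are $O(\eps^{-3})$ rounds, as each raises $\psi$ by at least $\eps^2$. Given $R$, take the first set whose final $R_-$ is at least $R$, or the last set if there is none. Every earlier witness costs at most $1728R$, so this set has the required properties.
\end{proof}

A \emph{target} of a frame is a set $O\subseteq V\setminus A$, with light part $O_{\rm l}$ and heavy part $O_{\rm h}$, such that
\begin{itemize}
\item $f(A\cup O)\ge\opt-11\eps$, $w(O)\le K$ and $c(O_{\rm l})\le B_0$;
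\item $A\cup X\cup Y$ is feasible whenever $X$ consists of light elements, $c(X)\le B_0+1$ and $c(Y)\le c(O_{\rm h})$.
\end{itemize}

\begin{lemma}\label{lem:frames}
For a suitable $K=\mathrm{poly}(1/\eps)$, with $O_\eps(n)$ queries one can list $O_\eps(1)$ frames, one of which has a target.
\end{lemma}
\begin{proof}
Generate all sequences $C_1,\dots,C_\ell$ in which $C_i$ belongs to the list of Lemma~\ref{lem:cover} for $V\setminus(C_1\cup\dots\cup C_{i-1})$. Write $X=\bigcup_iC_i$. Let $K_0=O(\eps^{-4})$ be $\ell$ times the bound on $c(C)/R$ in that lemma. For each sequence and each $\rho\in\{c(X),\,\eps c(X)/K_0\}\cap(0,B]$, apply Lemma~\ref{lem:weights}. List the frames with unit $\rho/3$, weights $w$, any $A=A_i$ and any $B_0\in\{0,\dots,K\}$. They satisfy \eqref{eq:frame} once $K\ge\ell+1$. Also list the \emph{trivial frame} $A=\emptyset$, $w\equiv1$, $B_0=0$, which has no light elements.

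Number the elements of an optimal solution $1,2,\dots$ by nonincreasing cost. By Lemma~\ref{lem:std}(a), for some $j\in\{1,\dots,\ell\}$, deleting the elements whose number is $j$ modulo $\ell$ loses at most $\eps$. Let $H$ be the elements numbered below $j$, let $T$ be the other remaining ones, and let $R=c(T)$. The deleted elements cost at least $\eps R$, so $c(H)+(1+\eps)R\le B$. If $R=0$, then $H$ is a target of the trivial frame. Otherwise take the sequence in which each $C_i$ is the set that Lemma~\ref{lem:cover} provides for $R$. Then $c(X)\le K_0R$.

\textbf{Case 1:} $c(X)\ge R/2$. Take $O'=H\cup T$ and $\rho=\eps c(X)/K_0$, so that $\eps R/(2K_0)\le\rho\le\eps R$.

\textbf{Case 2:} $c(X)<R/2$. Then $f(T\setminus X|C_i)\le8\eps$ for all $i$. The $C_i$ are disjoint, so some $i$ has $f(H\cup T\cup C_i)\ge\opt-2\eps$. Take $O'=H\cup(T\cap X)\cup C_i$ and $\rho=c(X)$. By submodularity, $f(O')\ge\opt-10\eps$. If $\rho=0$, then $O'=H$ is a target of the trivial frame.

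In all remaining cases $\rho>0$, $f(O')\ge\opt-10\eps$, $c(O')+\rho\le B$ and $c(O'\setminus H)\le2K_0\rho/\eps$. Among the disjoint sets of Lemma~\ref{lem:weights} for $\rho$, choose $A$ with $f(A\cup O')\ge f(O')-\eps$, and let $O=O'\setminus A$. Then $w(O)\le2\ell+1+6K_0/\eps$, and we let $K$ be this bound rounded up. Measure costs in units of $\rho/3$ and take $B_0=\lceil c(O_{\rm l})\rceil\le K$. Then $c(A)+B_0+1+c(O_{\rm h})\le c(O)+3\le B$, so $O$ is a target.
\end{proof}

We turn to operation (c). Apart from the global constants, the notation in the next proof is local to it.

\begin{lemma}\label{lem:peel}
Let $h$ be submodular on a set $W$ of at most $n$ elements. Suppose that $h(\emptyset)=0$, that $h\ge-u$ with $0\le u\le K_1$, and that $h(e)\le w_e$ with $w_e\in[1/n,1]$. Call $T$ \emph{tame} if $h(e|T\setminus e)\ge-\Lambda w_e$ for all $e\in T$. With $O_\eps(n)$ evaluations of $h$ one can deterministically find a vector $y$ with $0\le y\le\Lambda w$, $y(W)\le u+\delta$ and $w(\operatorname{supp}y)=O_\eps(1)$, such that
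\[h(T)\ge-y(T)-\delta w(T)\qquad\text{for every tame }T.\]
\end{lemma}
\begin{proof}
Subsets of tame sets are tame. Put $\tau=\delta/3$ and $H=h+\tau w$, so that $\tau w(X)-u\le H(X)\le2w(X)$. We shrink $W$ to a set of bounded weight while accounting for the removed elements.

\emph{Reductions.} These are used only in the analysis. A \emph{reduction on $A\subseteq W$} is a random pair $(X,a)$, with $X\subseteq A$ and a vector $a\in\mathbb R^A$ that vanishes on $X$, such that always
\[H(T)\ge H(T\cap X)+a(T)\qquad\text{for all tame }T\subseteq A .\]
The elements of $X$ \emph{survive}. The \emph{balance} of $e$ is $\E a_e/w_e+\tau\Pr[e\notin X]$. By tameness, any set of elements can be \emph{evicted} by giving them $a_e=-\Lambda w_e$. A reduction can be followed by an independent reduction $(X',a')$ on a set that always contains $X$. The result is the reduction $(X\cap X',a+a'\mathbf 1_X)$. Both $\E a_e$ and the balance add under this operation, with the second term multiplied by $\Pr[e\in X]$.

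\emph{Basic step.} Given $C\subseteq A$ and $\gamma\in(0,1)$, we use $|A\setminus C|\,\mathrm{poly}(\Lambda/\gamma)$ evaluations to find a set $R$ with $C\subseteq R\subseteq A$ and
\begin{equation}\label{eq:core}
H(R)\le H(C)+\gamma(u+w(A)),
\end{equation}
for which some reduction on $A$ has $C\subseteq X\subseteq R$ and $\E a\ge-\gamma w$.

For $x\in[0,1]^{A\setminus C}$, order $A$ with $C$ first and the rest by nonincreasing $x_e$. Let $v_e(x)$ be the larger of $-\Lambda w_e$ and the $H$-marginal of $e$ with respect to its predecessors. Then $|v_e|\le\Lambda w_e$. Run gradient descent in each coordinate, with loss coefficient $v_e/w_e$. By Lemma~\ref{lem:std}(c) in dimension one, $\lceil\Lambda^2/\eta^2\rceil$ iterations give
\begin{equation}\label{eq:reg}
\E\bigl[v_e(x)(x_e-x^*)\bigr]\le\eta w_e\qquad\text{for all $e\in A\setminus C$ and $x^*\in\{0,1\}$},
\end{equation}
where $x$ is a uniformly random iterate. For a uniform $\theta\in[0,1]$, let $X=C\cup\{e:x_e>\theta\}$, and let $a=v(x)$ outside $X$. Since $X$ is a prefix of the order, submodularity and tameness show that this is a reduction. Taking $x^*=1$ in \eqref{eq:reg} gives $\E a\ge-\eta w$. Taking $x^*=0$ gives
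\begin{equation}\label{eq:prefix}
\E H(X|C)\le\sum_e\E[v_e(x)x_e]\le\eta w(A).
\end{equation}
Choose $m=\lceil(8/\gamma)\ln(2\Lambda/\gamma)\rceil$ and $\eta=\gamma/(4m)$. Let $R_\theta=C\cup\{e:\E x_e>\theta\}$. By Lemma~\ref{lem:std}(a), $\int_0^1H(R_\theta|C)\,d\theta\le\eta w(A)$, and the integrand is at least $-u-2w(A)$. Hence the set $R=R_\theta$ of least value among $\theta\le1-\gamma/8$ satisfies \eqref{eq:core}. An element outside $R$ survives with probability at most $1-\gamma/8$. Apply $m$ independent copies of the reduction, and then evict the survivors outside $R$. This gives $\E a_e/w_e\ge-m\eta-\Lambda(1-\gamma/8)^m\ge-\gamma$.

\emph{Phases.} Say that $e$ has \emph{level} $i$ if $2^{-i-1}<w_e\le2^{-i}$. Levels range from $0$ to $i^*=\lfloor\log_2n\rfloor$. Put $\pi=\tau/(4\Lambda)$ and $\gamma_s=\pi\tau/(2(s+1)^2)$, so that $\sum_{s\ge0}\gamma_s\le\tau/4$. Let $C_i$ be the set of elements of level above $i$, and let $A_0=W$. In phase $i=0,\dots,i^*$ define
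\[A_{i,s}=C_i\cup\{e\in A_i:e\text{ has level at most }i-s\},\]
and let $R_{i,s}=C_i$ for $s>i$. For $s=i,\dots,0$, obtain $R_{i,s}$ from the basic step with $(C,A,\gamma)=(R_{i,s+1},A_{i,s},\gamma_s)$. Finally set $A_{i+1}=R_{i,0}$. Summing \eqref{eq:core} over $s$ gives
\[\tau w(A_{i+1})-u\le2w(C_i)+\tfrac\tau4\bigl(u+w(A_i)\bigr).\]
So the numbers $W_i=2^iw(A_i)$ satisfy $W_{i+1}\le W_i/2+O(2^i(u+w(C_i))/\tau)$. We have $W_0\le n$, $\sum_{i\le i^*}2^i\le2n$ and $\sum_i2^iw(C_i)\le n$. Hence $\sum_{i\le i^*+1}W_i=O_\eps(n)$. Since $|A_{i,s}\setminus C_i|\le2^{1-s}W_i$ and $1/\gamma_s$ grows polynomially in $s$, all phases together use $O_\eps(n)$ evaluations. The final set $U=A_{i^*+1}$ has weight $O_\eps(1)$, because $2^{i^*+1}>n$.

\emph{The errors do not accumulate.} Associate with phase $i$ the following reduction on $A_i$. Draw $s\ge0$ with probability $\pi_s=(1-\pi)\pi^s$ and evict the elements outside $A_{i,s}$. If $s\le i$, then apply the reduction belonging to $R_{i,s}$. All survivors lie in $A_{i+1}$, and the elements of $C_i$ have balance zero.

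Let $e\in A_i$ have level $i-j$ with $j\ge0$. Given $s>j$, its balance is at least $-\Lambda$. Given $s\le j$, its balance is zero if $e\in R_{i,s+1}$, at least $-\gamma_s$ if $e\in R_{i,s}\setminus R_{i,s+1}$, and at least $\tau-\gamma_s\ge\tau/2$ if $e\notin R_{i,s}$. The middle case holds for at most one $s$. If that $s$ is less than $j$, then the index $s+1$ compensates for it, since $\pi_{s+1}\tau/2\ge\pi_s\gamma_s$. So the balance of $e$ in this phase is at least $-\pi_j\gamma_0-\Lambda\pi^{j+1}$. For a fixed element, each $j$ occurs in at most one phase. The composition $(X,a)$ of all phases therefore has balances at least $-\gamma_0-\Lambda\pi/(1-\pi)\ge-\tau$. Thus $X\subseteq U$ and $\E a\ge-2\tau w$.

\emph{The vector $y$.} Run the gradient descent once more, with $C=\emptyset$, $A=U$ and $\eta=\delta/(1+w(U))$. Put $y_e=\max\{0,-\E v_e(x)\}$ on $U$, and $y_e=0$ elsewhere. Sum \eqref{eq:reg}, taking $x^*=1$ on the support of $y$ and $x^*=0$ elsewhere. With the first inequality of \eqref{eq:prefix} and $H\ge-u$, this gives $y(W)\le u+\delta$. Every tame $T'\subseteq U$ has $H(T')\ge\sum_{e\in T'}\E v_e(x)\ge-y(T')$. Therefore every tame $T$ satisfies
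\[H(T)\ge\E[H(T\cap X)+a(T)]\ge-y(T)-2\tau w(T),\]
which is the claim.
\end{proof}

\begin{lemma}\label{lem:sched}
We have $0\le N\le\chi\le1$, $N(1)=1$ and $\int_0^1\mu=1$. The functions $G,\zeta,\nu$ are non-negative, $G$ and $\zeta$ vanish at $0$ and $1$, and on $[0,1)$ we have $N'\ge\mu_2$ and
\begin{equation}\label{eq:sched}
0.13\,\chi'+N'\ \ge\ \mu+\frac{3t}{25}\mu+\frac\nu9+\frac\zeta{81}.
\end{equation}
\end{lemma}
\begin{proof}
The claims about $N$ and $\chi$ follow from their definitions. From $\int_0^1N=25/63$ and $\int_0^1\chi=13/14$ we get $\int_0^1\mu=1$, $G(1)=0$ and $\zeta(1)=\frac{11}{162}d-\frac{13}{14}\xi=0$. The function $\zeta$ increases on $[0,1/7]$ and is concave on $[1/7,1]$, so $\zeta\ge0$. Also $\zeta\le dt$. Since $t=(\chi+6x)/7$ and $N\ge4x/5$, we have $\frac{3t}{25}\mu\le\frac8{525}\chi+\frac N8+\frac N{25}$, which gives $\nu\ge0$.

The right side of \eqref{eq:sched} is at most
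\[\Bigl(\frac89+\frac7{25}N\Bigr)\Bigl(1+\frac{8t}{75}\Bigr)+\frac{133}{900}N+\frac\xi9+\frac t{288}.\]
Substituting $t\le(1+6x)/7$ and expanding bounds this by
\[0.906+0.430x+0.088x^2+0.025x^3 .\]
For $t<1/7$ we have $x=0$, and the left side of \eqref{eq:sched} is $0.91$. For $t\ge1/7$ the left side is $\frac7{270}(36+14x+6x^2)\ge0.933+0.362x+0.155x^2$. The difference is then at least $(27-68x+67x^2-25x^3)/1000$. This cubic is decreasing, since its derivative has negative discriminant, and it is positive at $x=1$. This proves \eqref{eq:sched}.

In particular $N'\ge\mu\ge\mu_2$ for $t\ge1/7$, while $N'=\mu_2=0$ for $t<1/7$. So $G$ first increases and then decreases, and $G\ge0$.
\end{proof}

\begin{lemma}\label{lem:size}
For every advice, $\Build$ makes $O_\eps(n)$ queries, marks $O_\eps(1)$ elements and produces $O_\eps(1)$ cells. Its vector satisfies $\sum_er_e^2/w_e\le K_2$ for a constant $K_2=O_\eps(1)$. Moreover, $0\le g_j(Y)\le K_1$ whenever $Y$ is contained in the union of $L$, the blocks of one stage, and a set of weight at most $K$.
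\end{lemma}
\begin{proof}
By \eqref{eq:frame}, $w(L)\le10K$ and $w(D)\le19K$, so $\E w(S_j)\le3K+k$. Together with $F(X)\le1+k+w(X)$, this gives the last claim.

After pruning, $-\Lambda w_e\le\beta_e\le\alpha_e\le w_e$ holds throughout operation (b). As new atoms are processed, $\alpha_e$ can only decrease and $\beta_e$ can only increase. Both $z$ and $1-z$ are at least $1/9$. So if $e$ fails \eqref{eq:test}, the next update of $(X,Y)$ lowers $\alpha_e-\beta_e$ by at least $\delta w_e/9$. Each old atom therefore splits into at most $9(1+\Lambda)/\delta+1$ new ones. There are at most $J^*$ stage executions, so there are always $O_\eps(1)$ atoms and blocks. Each operation thus makes $O_\eps(n)$ evaluations of $g_j$, at $O_\eps(1)$ queries each.

The blocks and the supports of the $y_j$ have total weight $O_\eps(1)$. This bounds the numbers of marks and of cells. Finally, $|r_e|=O_\eps(w_e)$ and the support of $r$ has weight $O_\eps(1)$, which gives $K_2$.
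\end{proof}

For Lemmas~\ref{lem:advice}--\ref{lem:main}, fix a frame, a set $I$, a point $p\in\mathcal P$ and a set $O\subseteq V\setminus(A\cup I)$ satisfying the following condition:
\begin{equation}\label{eq:hyp}
\begin{gathered}
w(O)\le K,\qquad c(O_{\rm l})\le B_0,\\
\text{and no advice makes $\Build$ on $p$ mark an element of $O$.}
\end{gathered}
\end{equation}
We use this notation.
\begin{itemize}
\item $o$ is the indicator vector of $O_{\rm l}$, and $e_1,e_2,\dots$ are the fewer than $k$ heavy elements of $O$.
\item $L_j,Z_j,P_j$ are $L',Z,P$ after the last execution of stage $j$. The index $J$ denotes their final values. All other objects with index $j$ also refer to the last execution.
\item $u_j=g_j(L)$ and $v_j=g_j(O\cap L)$.
\item For the set $T$ of the next lemma, $m_j(Y)=g_j(Y\cup T)-g_j(Y)$ and $\bar y_j=y_j(T)+\eps$. By submodularity, $m_j$ is nonincreasing on subsets of $L$.
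\end{itemize}
Splitting atoms can change $m_j(P)$, which the algorithm cannot observe. The rewinds are there to make this change small.

\begin{lemma}\label{lem:advice}
There are an advice string and a set $T\subseteq O\setminus L$ such that:
\begin{itemize}
\item[(i)] in every stage, $\vartheta_i$ is $\max\{0,\phi_j(e_i|\emptyset)\}$ rounded down to a multiple of $\delta$, and $\vartheta_i=0$ if $e_i$ does not exist;
\item[(ii)] $w(L\setminus L_J)\le\eps$, $w(O\setminus(L\cup T))\le\eps$, and $T$ is tame for every $h_j$;
\item[(iii)] $|m_j(P_j)-m_j(P_J)|\le7\eps$ for all $j<J$.
\end{itemize}
\end{lemma}
\begin{proof}
We construct the advice during the run, choosing $\vartheta_i$ by (i). The coefficients in $\phi_j$ are non-negative and sum to less than $3$, so $\vartheta_i\le3$. Start with $T=O\setminus L$. At every execution of (c), delete elements that violate tameness from $T$, one at a time, until $T$ is tame.

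Deleting $e$ from $T$ raises $g_j(L\cup T)$ by more than $\Lambda w_e$, and deleting $e$ from $L'$ raises $g_j(L')$ by more than $\Lambda w_e$. Both values lie in $[0,K_1]$. So within $J^*$ executions, each of $T$ and $L'$ loses weight at most $J^*K_1/\Lambda=\eps$. By Lemma~\ref{lem:std}(b), as long as $S_j$ is unchanged, $g_j(P)$ can fall by at most $\eps$ in total and $g_j(P\cup T)$ by at most $2\eps$.

Let $s_j\in[0,2K_1]$ be the value of $g_j(P)+g_j(P\cup T)$ at the end of the latest execution of stage $j$. After stage $J-1$, rewind to $j$ if the current value of this sum exceeds $s_j+4\eps$. Stop if there is no such $j$. A rewind to $j$ preserves $S_j$ and $s_0,\dots,s_{j-1}$, and raises $s_j$ by more than $\eps$. So the vector $(\lfloor s_j/\eps\rfloor)_{j<J}\in\{0,\dots,2M\}^J$ increases lexicographically, and the run stops within $J^*$ executions. This proves (ii).

At the end, the stopping rule and the bounds on the decreases show that, for the final $T$, both $g_j(P_J)-g_j(P_j)$ and $g_j(P_J\cup T)-g_j(P_j\cup T)$ lie in $[-\eps,6\eps]$. This gives (iii).
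\end{proof}

From now on we use this advice and this set $T$.

\begin{lemma}\label{lem:double}
Let $Q_j=\Gamma g_j(Z_j)-b\,g_j(\emptyset)-d\,g_j(P_j)+\ip{r^{\rm d}_j,o-p}$. Then
\begin{align}
v_j&\le Q_j+O(\eps),\label{eq:dg1}\\
v_j+m_j(O\cap L)&\le Q_j+\tfrac{59}{32}m_j(Z_j)+d\,m_j(P_j)-\tfrac98m_j(L)+O(\eps).\label{eq:dg2}
\end{align}
\end{lemma}
\begin{proof}
We omit the index $j$ on $g,m,Z,P$ and $r^{\rm d}$. During operation (b), the random set $U=X\cup(O\cap Y)$ changes from $O\cap L_j$ to $Z$. Consider a new atom $\sigma$ with parameters $\hat p,z,q$. Let $\partial$ denote the change in a quantity when $\sigma$ is processed. With probability $1-z$ the set $U$ loses $\sigma\cap O$, and with probability $z$ it gains $\sigma\setminus O$. This coin is independent of the earlier ones, and $X\subseteq U\subseteq Y$. Hence
\[-\partial g(U)\le\Theta_\sigma:=(1-z)\,\alpha(\sigma\cap O)-z\,\beta(\sigma\setminus O).\]
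The identities $(1-z)\hat p=bz$ and $z(1-\hat p)=dq(1-z)$, followed by \eqref{eq:test}, give
\begin{align*}
\Theta_\sigma&=bz\,\alpha(\sigma)-dq(1-z)\,\beta(\sigma)+\sum_{e\in\sigma}r^{\rm d}_e(o_e-\hat p)\\
&\le b\,\partial g(X)+dq\,\partial g(Y)+2\delta w(\sigma)+\sum_{e\in\sigma}r^{\rm d}_e(o_e-\hat p).
\end{align*}
The atoms come in nondecreasing order of $q$. Writing $q=\int_0^1\mathbf 1[q>\theta]\,d\theta$, we obtain
\[\sum_\sigma q\,\partial g(Y)=g(Z)-g(P),\qquad\sum_\sigma q\,\partial m(Y)=m(Z)-m(P).\]
Replacing $\hat p$ by $p$ costs at most $\eps$ in total, because $|r^{\rm d}_e|\le\Lambda w_e$. Therefore $g(Z)+\sum_\sigma\Theta_\sigma\le Q_j+O(\eps)$. With $v_j\le g(O\cap L_j)+\eps$, this proves \eqref{eq:dg1}.

Next follow $g(U\cup T)$. Removing $\sigma\cap O$ still loses at most $\alpha(\sigma\cap O)$. Let $Y'=Y\setminus(\sigma\setminus O)$. Adding $\sigma\setminus O$ loses at most
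\[g(Y'\cup T)-g(Y\cup T)=g(Y')-g(Y)+m(Y')-m(Y)\le-\beta(\sigma\setminus O)+m(Y\setminus\sigma)-m(Y).\]
We have $\partial m(Y)=(1-z)(m(Y\setminus\sigma)-m(Y))\ge0$. Also $z/(1-z)=\hat p/b\le1/b-dq$, since $(1-\hat p)^2\ge0$. So
\[-\partial g(U\cup T)\le\Theta_\sigma+(1/b-dq)\,\partial m(Y).\]
Summing over the atoms yields
\[g((O\cap L_j)\cup T)\le Q_j+m(Z)+\tfrac1b\bigl(m(Z)-m(L_j)\bigr)-d\bigl(m(Z)-m(P)\bigr)+O(\eps).\]
Now \eqref{eq:dg2} follows from $w(L\setminus L_j)\le\eps$, $m(L_j)\ge m(L)$ and $1+1/b-d=59/32$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $U_j$ be the union of the active blocks created in stage $j$. Then
\[\E\,\phi_j(U_j|\emptyset)\ge\Delta\bigl[\phi_j(T|\emptyset)-\ip{r^{\rm g}_j,o-p}-O(\eps)\bigr].\]
Every block of type $i$ costs at most $c(e_i)$.
\end{lemma}
\begin{proof}
We omit the index $j$. The function $\phi$ is non-negative and submodular, and $\phi(e|\cdot)\le3w_e$. A nonempty set $X$ of elements that pass the test at the first price has $(K+1)c(X)<w(X)\le c(X)+K$, so $c(X)<1$. Hence the first scan is completed. Consequently, for the final price $\lambda$, every $i$ and every light $e\notin L\cup D_i$,
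\[\phi(e|D_i)\le(\lambda+\delta)c(e)+r^{\rm g}_e .\]
Here $r^{\rm g}_e\ge0$. Sum over the light part $T_{\rm l}$ of $T$ and average over $i$. By Lemma~\ref{lem:std}(a), the average of $\phi(T_{\rm l}\cup D_i)$ is at least $(1-\delta)\phi(T_{\rm l})$. The average of $\phi(D_i|\emptyset)$ is at most $3\delta w(D)$. Hence
\begin{equation}\label{eq:g1}
\phi(T_{\rm l}|\emptyset)\le\lambda c(T_{\rm l})+r^{\rm g}(T_{\rm l})+O(\eps).
\end{equation}
Either $\lambda=0$, or scanning ended at an element $e$ with $c(D)+c(e)>9B_1$ and $\lambda c(e)<3\eps$. In both cases
\begin{equation}\label{eq:g2}
\tfrac19\sum_i\phi(D_i|\emptyset)=\tfrac19\bigl(\lambda c(D)+r^{\rm g}(D)\bigr)\ge\lambda B_1+\tfrac19r^{\rm g}(D)-\eps .
\end{equation}
By \eqref{eq:hyp}, $c(T_{\rm l})-B_1\le-\sum_{e\in L}c(e)(o_e-p_e)$. Also $p_e<1/9$ on $D$. So \eqref{eq:g1} and \eqref{eq:g2} give
\[\phi(T_{\rm l}|\emptyset)\le\tfrac19\sum_i\phi(D_i|\emptyset)+\ip{r^{\rm g},o-p}+O(\eps).\]

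The element $e_i$ is never marked, so it is a candidate in operation (e) whenever $\vartheta_i>0$. The chosen element therefore exists and costs at most $c(e_i)$. The marginals of the chosen elements sum to at least $\sum_i\vartheta_i\ge\phi(T\setminus T_{\rm l}|\emptyset)-k\delta$, and $k\delta\le\eps$.

Finally, the probabilities of the new blocks sum to at most $(M+k)\Delta$. So $\E\phi(U_j|\emptyset)$ differs from the probability-weighted sum of their marginals by $O((M+k)^2\Delta^2K_1)=O(\eps\Delta)$. The claim follows from $\phi(T|\emptyset)\le\phi(T_{\rm l}|\emptyset)+\phi(T\setminus T_{\rm l}|\emptyset)$.
\end{proof}

We can now prove the comparison inequality.

\begin{lemma}\label{lem:main}
$F(O)\le\Gamma\,\E F(S_J\cup Z_J)+\ip{r,o-p}+O(\eps)$.
\end{lemma}
\begin{proof}
We first record five relations for stage $j$, at time $t=j\Delta$:
\begin{gather}
-m_j(L)\le\bar y_j\le u_j/9+\ip{y_j,o-p}+2\eps,\label{eq:a}\\
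m_{j+1}(P_J)\le m_j(P_J)+\Delta\bar y_j/9,\label{eq:b}\\
v_{j+1}-u_{j+1}\ge v_j-u_j,\label{eq:c}\\
d\,g_j(P_j)\ge0.13\,u_j-\eps,\label{eq:d}\\
F(O)\le v_j+m_j(O\cap L)+\tfrac{3t}{25}\bigl(u_j+m_j(L)\bigr)+O(\eps).\label{eq:e}
\end{gather}

The first inequality in \eqref{eq:a} is Lemma~\ref{lem:peel} applied to $T$. The second holds because $y_j$ vanishes on the heavy elements of $O$, its entries sum to at most $u_j+\delta$, and $p_e<1/9$ outside $L$.

For \eqref{eq:b}, fix $U_j$, which is independent of $S_j$ and $P_J$. By submodularity,
\[g_j(T|P_J\cup U_j)\le g_j(T|P_J\cup(U_j\cap T))\le m_j(P_J)-h_j(U_j\cap T).\]
Now apply Lemma~\ref{lem:peel} to the tame set $U_j\cap T$. Each element of $T$ lies in $U_j$ with probability at most $\Delta/9$.

Relation \eqref{eq:c} is submodularity, since $u_j-v_j=g_j(L\setminus O|O\cap L)$ and $S_j$ grows outside $L$.

For \eqref{eq:d}, an element of $L_j$ lies in $P_j$ with probability $1-b(2\hat p-1)^2/(b+\hat p)$. This is concave in $\hat p\in[1/9,1]$, with end values $337/729$ and $9/17$. Apply Lemma~\ref{lem:std}(a), and use $g_j(L_j)\ge u_j-\eps$ and $337d/729>0.13$.

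For \eqref{eq:e}, submodularity gives
\[g_j((O\cap L)\cup T)-F((O\cap L)\cup T)\ge g_j(L\cup T)-F(L\cup T).\]
No element lies in $S_j$ with probability above $\max\{\Delta,1-(1-\Delta/9)^j\}$. By Lemma~\ref{lem:std}(a), $F(L\cup T)\le(e^{t/9}+O(\Delta))\,g_j(L\cup T)$. It remains to use $e^{t/9}\le1+3t/25$ and $F(O)\le F((O\cap L)\cup T)+\eps$.

Now define the potential, with all coefficients evaluated at $t=j\Delta$,
\[\Psi_j=b(1-N)g_j(\emptyset)+\Gamma Ng_j(Z_j)+d(\chi-N)g_j(P_j)+G\,(v_j-u_j)-\zeta\,m_j(P_J).\]
By Lemma~\ref{lem:sched}, $\Psi_0\ge0$ and $\Psi_J=\Gamma g_J(Z_J)$. We pass from $\Psi_j$ to $\Psi_{j+1}$ in three moves. First, advance the coefficients. They are smooth on $[j\Delta,(j+1)\Delta]$, because $7$ divides $J$. Second, replace $S_j$ by $S_{j+1}$, using Lemma~\ref{lem:greedy}, \eqref{eq:b} and \eqref{eq:c}. Third, replace $Z_j,P_j$ by $Z_{j+1},P_{j+1}$. By Lemma~\ref{lem:std}(b), this loses at most $3w(L_j\setminus L_{j+1})$. Evaluating all coefficients and derivatives in the resulting bound at $t=j\Delta$ causes an error of $O((M+k)K_1\Delta^2)=O(\eps\Delta)$. With Lemma~\ref{lem:advice}(iii), we get
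\begin{equation}\label{eq:step}
\Psi_{j+1}-\Psi_j\ge\Delta\bigl[\Omega_j-\ip{N'r^{\rm d}_j+r^{\rm g}_j,o-p}-O(\eps)\bigr]-3w(L_j\setminus L_{j+1}),
\end{equation}
where, omitting the index $j$,
\begin{align*}
\Omega={}&N'Q+d\chi'g(P)+(\mu-N')(v-u)-\zeta\bar y/9\\
&+\mu_1m(\emptyset)+\Gamma N\,m(Z)+(d\mu_2+\xi\chi)\,m(P).
\end{align*}
Here we used $G'=\mu-N'$ and $d(\chi-N)-\zeta'=d\mu_2+\xi\chi$.

We bound $\Omega$ from below, suppressing terms $O(\eps)$. Since $N'\ge\mu_2$, \eqref{eq:dg1} gives
\[N'Q+(\mu-N')v\ge\mu_1v+\mu_2Q.\]
Let $\bar v=v+m(O\cap L)$. Then $v+m(\emptyset)\ge\bar v$, and \eqref{eq:dg2} bounds $Q$ from below in terms of $\bar v$. We have $\Gamma N-\frac{59}{32}\mu_2=\frac3{200}N$ and $\frac98\mu_2=\frac{263}{200}N$. Using also \eqref{eq:d},
\[\Omega\ge\mu\bar v+\tfrac{263}{200}N\,m(L)+\tfrac3{200}N\,m(Z)+\xi\chi\,m(P)+(0.13\chi'+N'-\mu)u-\zeta\bar y/9 .\]
Both $m(Z)$ and $m(P)$ are at least $m(L)$. Together with \eqref{eq:e}, this gives
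\[\Omega\ge\mu F(O)+\nu\,m(L)+\bigl(0.13\chi'+N'-\mu-\tfrac{3t}{25}\mu\bigr)u-\zeta\bar y/9 .\]
Finally apply \eqref{eq:a}, using $\nu,\zeta\ge0$. The resulting coefficient of $u\ge0$ is non-negative by \eqref{eq:sched}. Therefore
\[\Omega_j\ge\mu F(O)-(\nu+\zeta/9)\ip{y_j,o-p}-O(\eps).\]
Insert this in \eqref{eq:step} and sum over $j$. The lemma follows from \eqref{eq:r}, $\Delta\sum_j\mu(j\Delta)=1+O(\Delta)$ and $w(L\setminus L_J)\le\eps$.
\end{proof}

It remains to remove the linear term and to round.

\begin{theorem}\label{thm}
For every fixed $\eps'>0$, the algorithm $\GDL$ with a suitable $\eps=\Theta(\min\{1,\eps'\})$ is deterministic, makes $O(n)$ queries, and has approximation factor $625/288+\eps'$ for non-monotone $\SMK$.
\end{theorem}
\begin{proof}
The frames take $O_\eps(n)$ queries. There are $O_\eps(1)$ frames and advice sequences. By Lemma~\ref{lem:size}, each set $I$ has $O_\eps(1)$ successors, and $|I|\le k$, so $|\mathcal I|=O_\eps(1)$. Each call of $\Build$ takes $O_\eps(n)$ queries and yields $O_\eps(1)$ candidate solutions. The total is $O_\eps(n)$.

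For the factor, take a frame with a target $O^*$. Let $I$ be a maximal member of $\mathcal I$ contained in $O^*_{\rm h}$, and put $O=O^*\setminus I$. Then $F(O)\ge\opt-11\eps$. Since $|O^*_{\rm h}|<k$, maximality implies that no call made for $I$ marks an element of $O$. So \eqref{eq:hyp} holds at every point $p$ visited for $I$.

Consider the advice sequence that follows Lemma~\ref{lem:advice} in every round. We have $o\in\mathcal P$ and $\|o\|^2\le K$. By Lemma~\ref{lem:std}(c), the average of $\ip{r,o-p}$ over the rounds is at most $\eps$. By Lemma~\ref{lem:main}, the block set of some round satisfies
\[\E F(S_J\cup Z_J)\ge\opt/\Gamma-O(\eps).\]

Split all its blocks into cells. By Lemma~\ref{lem:std}(b) the expectation does not decrease, and the cells are now present independently. The expected cost of the light cells is at most
\[\sum_{e\in L}c(e)z_e+J\cdot\tfrac\Delta9\cdot9B_1\le B_0+1 ,\]
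and the probabilities of the heavy blocks of any one type sum to at most $1$.

The expectation is multilinear in the cell probabilities, with non-positive mixed second derivatives. It is therefore convex along any line on which one probability rises and another falls. As in pipage rounding~\cite{CCPV}, move pairs of fractional light cells along cost-preserving lines, without lowering the expectation, until at most one light cell is fractional. Discard that cell, losing at most $2\eps$. For each type, move in the same way along lines that preserve the sum of the probabilities, until at most one is nonzero. Round it to the better of $0$ and $1$.

The result is a union $U$ of cells with $F(U)\ge\opt/\Gamma-O(\eps)$. Its light part costs at most $B_0+1$. By Lemma~\ref{lem:greedy}, its heavy part together with $I$ costs at most $c(O^*_{\rm h})$. As $O^*$ is a target, $A\cup I\cup U$ is feasible, and the algorithm examines this set. Since $\opt\ge1/19$, the output has value at least $(1/\Gamma-O(\eps))\,\opt$, which proves the theorem.
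\end{proof}

\section{Conclusions}\label{sec:con}
A deterministic algorithm with linearly many queries can approximate non-monotone $\SMK$ within a factor of $2.171$. The best factor attainable in this model therefore lies between $2.125$ and $2.171$. Two questions remain. Can a deterministic linear-query algorithm match the best randomized polynomial-query factor exactly? And can a factor close to ours be reached with $n\cdot\mathrm{poly}(1/\eps)$ queries?

\begin{thebibliography}{99}\small
\bibitem{AD} V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
\bibitem{AL} V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
\bibitem{BF1} N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
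\bibitem{BF2} N. Buchbinder, M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. arXiv:2409.14325, 2024.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput. 44, 2015.
\bibitem{CCPV} G. C\u{a}linescu, C. Chekuri, M. P\'al, J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. SIAM J. Comput. 40, 2011.
\bibitem{Chen} S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. Deterministic algorithm for non-monotone submodular maximization under matroid and knapsack constraints. arXiv:2603.11996, 2026.
\bibitem{EN} A. Ene, H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. ICALP, 2019.
\bibitem{ESZ} F. Ergun, R. Sinha, L. Zhang. An improved FPTAS for restricted shortest path. Inf. Process. Lett. 83, 2002.
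\bibitem{FK} M. Feldman, A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
\bibitem{FNS} M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
\bibitem{GJS} A. Graur, H. Jiang, A. Sidford. Sparse submodular function minimization. arXiv:2309.16632, 2023.
\bibitem{Han} K. Han et al. Approximation algorithms for submodular data summarization with a knapsack constraint. Proc. ACM Meas. Anal. Comput. Syst. 5, 2021.
\bibitem{HK} E. Hazan, S. Kale. Online submodular minimization. J. Mach. Learn. Res. 13, 2012.
\bibitem{Kuh} A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. AISTATS, 2021.
\bibitem{Li} W. Li, M. Feldman, E. Kazemi, A. Karbasi. Submodular maximization in clean linear time. NeurIPS, 2022.
\bibitem{LZ} Z. Liu, Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.
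\bibitem{Lov} L. Lov\'asz. Submodular functions and convexity. In: Mathematical Programming: The State of the Art, Springer, 1983.
\bibitem{NW} G. L. Nemhauser, L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. Math. Oper. Res. 3, 1978.
\bibitem{EDL} C. V. Pham. Enhanced deterministic approximation algorithm for non-monotone submodular maximization under knapsack constraint with linear query complexity. arXiv:2405.12252, 2024.
\bibitem{DLA} C. V. Pham, T. D. Tran, D. T. K. Ha, M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. IJCAI, 2023.
\bibitem{Sun} X. Sun, J. Zhang, S. Zhang, Z. Zhang. Improved deterministic algorithms for non-monotone submodular maximization. arXiv:2208.14388, 2022.
\bibitem{Svi} M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett. 32, 2004.
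\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\bibitem{Thr} The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.
\end{thebibliography}
\end{document}
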